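# A Stacking Method For Approximating The Whole Pareto Front Of Multiclass Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective Support Vector Machines (SVMs) let the user choose among trade-offs between different misclassification errors. For certain projected margins, Martín-Barragán, Prieto and Liu obtained every Pareto-optimal classifier by shifting the offsets of a single solution. For the errors themselves, the known general representations of the Pareto front have size bounds that are exponential in the number $m$ of classes, or polynomial in $1/\tau$, where $\tau$ is the smallest error rate of interest.

We prove that both dependences can be avoided at once. For any class distributions and any family of classifiers, we construct one nonlinear score function from the outputs of $O(m^2\varepsilon^{-2}\log(e/\tau))$ members of the family. Whenever a member has class errors $e_1,\dots,e_m$, some shift of the offsets of this function, with an arbitrarily small random perturbation to break ties, has error at most $(1+\varepsilon)(e_p+\tau)$ on every class $p$. The same scores serve all asymmetric cost matrices, with an excess cost relative to the class errors. For fixed $\varepsilon$ and small $\tau\le m^{-2}$, this number of members has the optimal order in the worst case over families. If each of the $m(m-1)$ pairwise errors must have its own relative precision, the worst-case number has exact order $\log^{m-1}(1/\tau)$ for fixed $m$ and $\varepsilon$. The scores are evaluated in polynomial time from the members' outputs, but constructing them for all costs requires a search that may be hard. On a finite training set, polynomially many runs of any training procedure are enough to match that procedure on most costs drawn from any given distribution.

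KEYWORDS: Multiclass multiobjective SVM; Approximate Pareto set; Asymmetric costs; Relative error; Omniprediction

## 1 Introduction

Supervised classification is often used where mistakes have very different consequences. The SVM [4] is one of its standard tools. It extends to $m$ classes either by combining binary problems or by solving one all-together problem, see [11]. Both approaches fix the importance of each error before training, so a user with different costs has to train again.

A multiobjective approach tries to compute all the efficient trade-offs in advance. In 2006, Carrizosa and Martín-Barragán [3] showed that the Pareto-optimal solutions for the two margins of a binary SVM are parallel hyperplanes. In 2007, Tatsumi et al. [19] took the pairwise margins of a multiclass SVM as objectives. In 2014, Martín-Barragán, Prieto and Liu [15] defined $m(m-1)$ asymmetric margins in a larger space, and derived all the Pareto-optimal solutions from one quadratic problem. Their experiments, however, judge these solutions by the accuracy on each class, and their theory does not cover these accuracies. Indeed, moving a hyperplane can be worse than retraining it [1]. This leaves the question that motivates their method: can one small model, adjusted after training, supply the whole Pareto front of the *errors*?

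Two general answers are available. The first is to store many classifiers, as in multiclass ROC analysis [5]. By the grid argument of Papadimitriou and Yannakakis [16], $O(\varepsilon^{-1}\log(e/\tau))^{D-1}$ solutions approximate $D$ error rates within a factor $1+\varepsilon$, down to a level $\tau$. Here $D$ is $m$ or $m(m-1)$, so the bound is exponential in the number of classes.

The second answer is to store one vector of scores and to apply the costs at prediction time. Such rules are analysed in [20] under conditions on the fitted probability model. The theory of omnipredictors [7, 8] and of decision calibration [22] needs no such conditions, see also [6] for two classes and [12] for several. Its guarantees are additive. Resolving errors of size $\tau$ then gives size bounds polynomial in $1/\tau$. This matters because asymmetric costs are used precisely to make some errors very small.

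In this paper, we first construct a model called Stacked Multiobjective Machine (**SMM**). It has a relative guarantee for all costs, and its size is polynomial in $m$, $1/\varepsilon$ and $\log(1/\tau)$. No assumption is made on the distributions or on the competing classifiers. To our knowledge, no earlier result has these properties together. The scheme of correcting a model until no competitor beats it, and of counting the corrections with a potential, comes from [10, 21]. The new ingredients are a potential built from the two-class trade-offs, and a correction obtained by solving an electrical network on the classes. Together they make the progress of a correction independent of how small the errors are.

Our second contribution is to determine how many classifiers are needed in the worst case over families. For fixed $\varepsilon$ and small $\tau\le m^{-2}$, the order $m^2\log(1/\tau)$ is optimal. For a separate relative guarantee on every pairwise error, with $m$ and $\varepsilon$ fixed, the exact order is $\log^{m-1}(1/\tau)$.

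Section 2 states the problem and shows that shifts of linear machines cannot solve it. Section 3 presents **SMM** and the main theorem. Section 4 gives the lower bounds and the result for pairwise errors. Section 5 deals with training and sampling, and Section 6 concludes.

## 2 Multiobjective classification with errors as objectives

### 2.1 Errors, costs and Pareto-optimal solutions

Let $G=\{1,\dots,m\}$ with $m\ge2$. The objects of class $p$ follow a distribution $P_p$ on a space $X$, with expectation $E_p$. For example, $P_p$ may be uniform on the training objects of class $p$. Let $\mathcal H$ be any nonempty family of measurable classifiers $h:X\to G$. The main example is the family of linear machines
$$h(x)=\arg\max_{p\in G}\ (W^p)^Tx+b^p .$$
Ties are always resolved in favour of the smallest index. The pairwise errors and the class errors are
$$e_{pq}(h)=P_p(h(x)=q),\quad p\ne q,\qquad\qquad e_p(h)=\sum_{q\ne p}e_{pq}(h).$$
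For a randomized classifier, these probabilities include its randomness. A member of $\mathcal H$ is Pareto-optimal if no other member lowers one of the objectives without raising another. Our guarantees hold against every member, and so against all the Pareto-optimal ones.

Throughout the paper, $\varepsilon,\tau\in(0,1]$ and $\Lambda=1+\ln(1/\tau)$. A cost matrix is a matrix $c\ge0$ with zero diagonal. We write $w_p=\max_q c_{pq}$, and define
$$C(c,h)=\sum_{p\ne q}c_{pq}e_{pq}(h),\qquad S(c,h)=\sum_{p}w_p\,(e_p(h)+\tau).$$

A score function is a map $v:X\to(0,\infty)^m$. Given $c$, let $\tilde c_{pq}=c_{pq}+\varepsilon w_p/2$ for $p\neq q$, and $\tilde c_{pp}=0$. The decision rule for the costs $c$ is
$$g_{v,c}(x)=\arg\min_{q\in G}\sum_p v_p(x)\,\tilde c_{pq}.\tag{1}$$
If the costs depend only on the true class, so that $c_{pq}=w_p$ for $q\ne p$, this rule is a shift of offsets:
$$g_{v,c}(x)=\arg\max_{p\in G}\ \big(\ln v_p(x)+\ln w_p\big).\tag{2}$$

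We call $v$ **complete** for $\mathcal H$ if
$$C(c,g_{v,c})\le C(c,h)+\varepsilon S(c,h)\qquad\text{for every cost matrix } c\text{ and every }h\in\mathcal H.\tag{3}$$
In the case (2), the right-hand side is $(1+\varepsilon)C(c,h)+\varepsilon\tau\sum_pw_p$.

An equivalent form will be useful. For $c\ne0$ and $g=g_{v,c}$, let
$$\Gamma(v,c,h)=\frac{C(\tilde c,g)-C(\tilde c,h)}{S(c,g)+S(c,h)} .$$
The numerator equals $C(c,g)-C(c,h)+\frac\varepsilon2\big(S(c,g)-S(c,h)\big)$. Hence the inequality in (3) holds if and only if $\Gamma(v,c,h)\le\varepsilon/2$.

### 2.2 Shifting the offsets of linear machines

In the Pareto-optimal set of [15, Corollary 3.5], the unit normals of the pairwise hyperplanes do not change. Under the decision rule of that paper, all its solutions are therefore shifts of one linear machine. Even many such machines can be insufficient.

**Proposition 2.1.** *Let $m$ be even, $K\ge1$ and $\tau\le1/(16K^2)$. There are distributions on $\mathbb R^{m/2+2}$ with the following property. Suppose that for every linear machine $h$, a possibly random shift $g$ of one of $N$ fixed linear machines satisfies $e_p(g)\le K(e_p(h)+\tau)$ for all $p$. Then $N\ge2^{m/2}$.*

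*Proof.* Let $a=1/(8K)$. The classes $p=2i-1$ and $q=2i$ have the $i$-th unit vector as their first $m/2$ coordinates. In the last two coordinates, class $p$ has mass $1-a$ at $(1,0)$ and mass $a$ at $(-2,1)$. Class $q$ has mass $1-a$ at $(-1,0)$ and mass $a$ at $(2,1)$.

The normal $(1,2)$ with threshold $-1/2$ gives errors $(0,a)$ on this pair. The normal $(1,-2)$ with threshold $1/2$ gives $(a,0)$. Large weights on the first coordinates separate the different pairs. So, for each choice of one protected class in every pair, some linear machine has error $0$ on the protected classes and error $a$ on the others.

The corresponding $g$ has errors at most $a/2$ and $1/4$, respectively. Fix a pair. With probability at least $1/2$, both points of its protected class are correctly classified. With probability greater than $1/2$, so is the heavy point of the other class. Thus some offsets classify all three correctly. Let $(\omega_1,\omega_2)$ be the last two coordinates of $W^p-W^q$. If $p$ is protected, we get $\omega_2>\omega_1>0$. If $q$ is protected, we get $\omega_2<-\omega_1<0$. Each fixed machine can therefore serve at most one of the $2^{m/2}$ choices. □

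## 3 Stacked multiobjective machine

We keep the idea of [15] of working in another space. An object $x$ is mapped to the outputs $(h_1(x),\dots,h_N(x))$ of a few members of $\mathcal H$, and the scores are computed from these outputs. In particular, the scores take finitely many values. The construction has two phases.

### 3.1 First phase: one-against-one

For each pair $p<q$, suppose that we have a finite, possibly empty, list $\mathcal L_{pq}$ of triples $(h,\alpha,\beta)$ with
$$h\in\mathcal H,\qquad \alpha\ge e_p(h)+\tau,\qquad \beta\ge e_q(h)+\tau .$$
For $s,t\ge0$, define
$$R_{pq}(s,t)=\min\Big\{\sqrt{st},\ \min_{(h,\alpha,\beta)\in\mathcal L_{pq}}(s\alpha+t\beta)\Big\},\qquad R_{qp}(t,s)=R_{pq}(s,t).\tag{4}$$
This bounds the cost that can be achieved on the classes $p,q$ when they have weights $s,t$. The function $R_{pq}$ is continuous, nondecreasing and homogeneous of degree one. It satisfies $\min\{\sqrt s,\tau\}\le R_{pq}(s,1)\le\sqrt s$.

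For $p\ne q$, let
$$\varphi_{pq}(t)=\int_0^t\frac{ds}{R_{pq}(s,1)} .$$
This function is finite, concave and strictly increasing, with $\varphi_{pq}(0)=0$ and $\varphi_{pq}(t)\ge2\sqrt t$. Our single objective is
$$\Phi(v)=\sum_pE_p\,L_p(v(x)),\qquad\text{where}\quad L_p(v)=\sum_{q\ne p}\varphi_{pq}(v_q/v_p).\tag{5}$$
It is a nonnegative mixture of cost-weighted two-class errors, as in Schervish's representation of proper losses [18]. Each error is divided by the achievable cost $R_{pq}$.

The next lemma merges the two-class decisions into one vector of scores. It plays the role of pairwise coupling [9].

**Lemma 3.1.** *For any lists, there is a score function $v^0$, depending only on the outputs of the listed classifiers, with $\Phi(v^0)\le4m^2\Lambda$. It is evaluated from these outputs with a number of operations polynomial in $m$, $\Lambda$ and the lengths of the lists.*

Operations are arithmetic operations, comparisons, square roots and logarithms. Appendix 1 contains the proof.

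### 3.2 Second phase: all-together

Suppose that a classifier $h$ beats the rule $g=g_{v,c}$ for some $c\ne0$. Take a number $\sigma$ with $S(c,h)\le\sigma\le2S(c,h)$. We correct the scores at each object $x$ as follows, omitting $x$ from the notation.

- Step 1: Let $D_p=\tilde c_{p,g(x)}-\tilde c_{p,h(x)}$ for $p\in G$, and let $a=\arg\max_p w_pv_p$.
- Step 2: Join each two classes by the conductance $\kappa_{pq}=\kappa_{qp}=1/R_{pq}(1/v_p,1/v_q)$, and solve
$$u_a=0,\qquad\sum_{q\ne p}\kappa_{pq}(u_p-u_q)=v_pD_p,\quad p\ne a.\tag{6}$$
- Step 3: Put $v'_p=v_p(1+\eta u_p)$, where $\eta=\varepsilon/(156\sigma)$.

All the conductances are positive, so (6) has a unique solution. The correction uses only $v(x)$, $h(x)$ and stored numbers.

**Lemma 3.2.** *Suppose that $\Phi(v)<\infty$, that $\Gamma(v,c,h)\ge\varepsilon/4$, and that*
$$R_{pq}(w_p,w_q)\le8S(c,h)\qquad\text{for all }p\ne q.\tag{7}$$
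*Then $v'$ is positive and $\Phi(v')\le\Phi(v)-\varepsilon^2/2496$.*

*Proof.* First we bound $u$. Let $p\ne a$ and $w_p>0$. Since $w_pv_p/v_a\le w_a$, homogeneity and monotonicity give
$$\frac{w_pv_p}{\kappa_{pa}}=R_{pa}\Big(w_p,\frac{w_pv_p}{v_a}\Big)\le R_{pa}(w_p,w_a)\le8\sigma .$$
Also $|D_p|\le\frac32w_p$. Hence $v_p|D_p|\le12\sigma\kappa_{pa}$ for all $p\ne a$, including those with $w_p=0$.

Suppose that $u$ has a positive maximum at $p$. Then $p\ne a$, and all the terms of its equation in (6) are nonnegative. Keeping only the term $q=a$ gives $\kappa_{pa}u_p\le v_pD_p$, so $u_p\le12\sigma$. The same argument applies to $-u$. Writing $r_p=1+\eta u_p$, we obtain
$$|r_p-1|\le\frac{\varepsilon}{13},\qquad\Big|\frac1{r_p}-1\Big|\le\frac{\varepsilon}{12},\qquad p\in G.\tag{8}$$

Next we consider class $a$. The definition (1) of $g$ implies $\sum_pv_pD_p\le0$. By symmetry of $\kappa$, the expressions $\sum_{q\ne p}\kappa_{pq}(u_p-u_q)$ add up to zero over $p\in G$. Therefore
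$$\sum_{q\ne a}\kappa_{aq}(u_a-u_q)=-\sum_{p\ne a}v_pD_p\ge v_aD_a.\tag{9}$$

Now we compare the losses. At $t=v_q/v_p$ we have $t\varphi_{pq}'(t)=t/R_{pq}(t,1)=\kappa_{pq}/v_p$. Concavity of $\varphi_{pq}$, followed by (6), (9) and (8), gives for every $p\in G$
$$\begin{aligned}
L_p(v')-L_p(v)&\le\sum_{q\ne p}\frac{\kappa_{pq}}{v_p}\Big(\frac{r_q}{r_p}-1\Big)
=-\frac{\eta}{v_pr_p}\sum_{q\ne p}\kappa_{pq}(u_p-u_q)\\
&\le-\frac{\eta D_p}{r_p}\le-\eta D_p+\frac{\eta\varepsilon}{12}|D_p| .
\end{aligned}\tag{10}$$

Finally we take expectations. Let $T=S(c,g)+S(c,h)$. Then
$$\sum_pE_pD_p=\Gamma(v,c,h)\,T\ge\varepsilon T/4 .$$
Moreover, $D_p=0$ whenever $g(x)=h(x)=p$, so $\sum_pE_p|D_p|\le\frac32T$. Since $T\ge\sigma/2$, inequality (10) yields
$$\Phi(v')-\Phi(v)\le-\eta T\Big(\frac\varepsilon4-\frac\varepsilon8\Big)\le-\frac{\varepsilon^2}{2496}.\qquad\square$$

The remainder in (10) vanishes on every object that both $g$ and $h$ classify correctly. This is why the progress does not depend on $\tau$. We can now prove the main result.

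**Theorem 3.3.** *For any distributions $P_1,\dots,P_m$ and any family $\mathcal H$, there is a complete score function $v$ that depends only on the outputs of at most*
$$10^4\,m^2\Lambda/\varepsilon^2$$
*members of $\mathcal H$. It is evaluated from these outputs with a number of operations polynomial in $m$, $\Lambda$ and $1/\varepsilon$.*

*Proof.* Let $J=\lceil2\log_2(1/\tau)\rceil$. For each $p<q$ and each integer $j$ with $|j|\le J$, put in $\mathcal L_{pq}$ a triple $(h_j,\alpha_j,\beta_j)$ such that
$$2^j\alpha_j+\beta_j\le4\inf_{h\in\mathcal H}\big[2^j(e_p(h)+\tau)+e_q(h)+\tau\big].\tag{11}$$
This is possible because the infimum is positive. It uses at most $\binom m2(2J+1)\le3m^2\Lambda$ classifiers.

We claim that (7) now holds for every $c$ and every $h\in\mathcal H$. It is trivial if $w_pw_q=0$. If $w_p/w_q\notin[\tau^2,\tau^{-2}]$, then
$$R_{pq}(w_p,w_q)\le\sqrt{w_pw_q}\le\tau\max\{w_p,w_q\}\le S(c,h).$$
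Otherwise, $j=\lfloor\log_2(w_p/w_q)\rfloor$ satisfies $|j|\le J$, and (11) gives
$$R_{pq}(w_p,w_q)\le2w_q(2^j\alpha_j+\beta_j)\le8\big[w_p(e_p(h)+\tau)+w_q(e_q(h)+\tau)\big]\le8S(c,h).$$

Start with the scores of Lemma 3.1. While $v$ is not complete, choose $c$ and $h$ with $\Gamma(v,c,h)>\varepsilon/2$ and apply the correction. Since $\Phi\ge0$, Lemma 3.2 allows at most $9984\,m^2\Lambda/\varepsilon^2$ corrections. Each uses one more classifier. To evaluate $v(x)$, we compute $v^0(x)$ and repeat the stored corrections in order. Each requires one linear system of order $m-1$. □

We call this score function an **SMM**. As an illustration, take training classes of at most $n$ objects, and positive class weights whose ratios are at most $K$. Choose $\tau=1/(2nmK)$. Then $\tau\sum_pw_p$ is at most half the cost of any single mistake. For all these weights, rule (2) is within a factor $1+2\varepsilon$ of the best member of $\mathcal H$, with no additive term. The model uses $O(m^2\varepsilon^{-2}\log(nmK))$ classifiers.

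Weighted sums usually miss the nonconvex parts of a Pareto front. The next result shows that shifts of an **SMM** approximate these parts too.

**Corollary 3.4.** *Let $v$ be an **SMM** and $0<\zeta\le\tau/3$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[1,1+\zeta]$. For every $h\in\mathcal H$ there is a nonzero $w\ge0$ such that the rule*
$$g(x)=\arg\max_p\ \big(\ln v_p(x)+\ln w_p+\ln\xi_p\big)$$
*satisfies $e_p(g)\le(1+\varepsilon)(e_p(h)+\tau)$ for all $p\in G$.*

*Proof.* For $w$ in the unit simplex, let $e(w)$ be the vector of class errors of this rule. For each $x$ and $w$, the maximizer of $v_p(x)w_p\xi_p$ is almost surely unique. So $e(w)$ is continuous, by dominated convergence.

Put $z_p=(1+\zeta)\big((1+\varepsilon)e_p(h)+\varepsilon\tau\big)$. Apply (3) to the class weights $w_p\xi_p$, use $1\le\xi_p\le1+\zeta$, and average over $\xi$. This gives
$$w^T(e(w)-z)\le0\qquad\text{for all }w.\tag{12}$$

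We use the standard fixed-point argument for market equilibria. Let $y(w)=(e(w)-z)_+$. By Brouwer's theorem, the map $w\mapsto(w+y(w))/(1+\|y(w)\|_1)$ has a fixed point. There, $y(w)=\|y(w)\|_1w$. If $y(w)\ne0$, then $e_p(w)>z_p$ whenever $w_p>0$, contradicting (12). So $e(w)\le z$. Finally, $z_p\le(1+\varepsilon)(e_p(h)+\tau)$ because $\zeta\le\tau/3$. □

The same scores also control how the errors of each class are distributed among the wrong labels.

**Corollary 3.5.** *Let $v$ be an **SMM**. For every $h\in\mathcal H$ there is a random mixture $g$ of rules (1) such that*
$$\sum_{q\ne p}\big(e_{pq}(g)-e_{pq}(h)\big)_+\le\varepsilon\,(e_p(h)+\tau),\qquad p\in G.\tag{13}$$

*Proof.* Since $v$ takes finitely many values, the error matrices of the mixtures form a polytope. The real matrices $(e_{pq})_{p\ne q}$ satisfying (13) form a closed convex set, which is preserved when entries decrease. If the two sets were disjoint, some $c\ge0$ would separate them strictly. The maximum of $\sum c_{pq}e_{pq}$ on the second set is $C(c,h)+\varepsilon S(c,h)$. Every rule (1) would have a larger cost, contradicting (3). □

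## 4 The number of classifiers needed for many classes

The lower bounds in this section allow any rule for combining the selected classifiers, however expensive. They use particular families of linear machines, so they concern the worst case over $\mathcal H$.

**Theorem 4.1.** *Let $\tau<\varepsilon/m$. There are distributions and a family $\mathcal H$ of linear machines with the following property. Suppose that $h_1,\dots,h_N\in\mathcal H$, and that for every $h\in\mathcal H$ some randomized function $g$ of their outputs satisfies $e_p(g)\le(1+\varepsilon)(e_p(h)+\tau)$ for all $p$. Then*
$$N\ge\binom m2\left(\frac{1}{5\sqrt\varepsilon}\ln\frac{\varepsilon}{m\tau}-1\right).$$

*Proof.* Let $T=\ln(\varepsilon/(m\tau))$. For each pair $p<q$, take a separate copy of $[0,T]$. On it, class $p$ has density $e^{-t}/m$ and class $q$ has density $e^{t-T}/m$. The remaining mass of each class lies at a point of its own.

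For $s\in[0,T]$, the classifier $h_{pq,s}$ predicts $p$ on the part $t\le s$ of this segment, and $q$ on the rest of it. On every other segment or point, it predicts $q$ if class $q$ is present, and $p$ otherwise. Let $\mathcal H$ consist of these classifiers. They are linear machines if each segment is given two coordinates $(1,t)$ of its own, and each isolated point one coordinate of its own.

Fix $p<q$. Suppose that $(s-r,s+r)\subseteq[0,T]$ contains no threshold of a selected classifier for this pair. Give the two classes the weights $w_p=me^s$ and $w_q=me^{T-s}$, and give the other classes weight zero. The weighted densities are $e^{s-t}$ and $e^{t-s}$. So $h_{pq,s}$ makes an optimal decision at every point, and its cost is at most $2$. Also $\tau(w_p+w_q)\le2\varepsilon$. The corresponding $g$ thus exceeds its cost by at most $2\varepsilon+2\varepsilon(1+\varepsilon)\le6\varepsilon$.

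All the selected classifiers are constant on $(s-r,s+r)$. Any constant or randomized decision there has excess cost at least $e^r+e^{-r}-2\ge r^2$. Hence $2r\le5\sqrt\varepsilon$. Each pair therefore needs at least $T/(5\sqrt\varepsilon)-1$ selected thresholds. □

For fixed $\varepsilon$ and sufficiently small $\tau\le m^{-2}$, this bound has order $m^2\log(1/\tau)$, matching Theorem 3.3.

In (13), the tolerance is relative to the total error of a class. We may ask instead for a tolerance relative to each pairwise error. Say that $h_1,\dots,h_N\in\mathcal H$ **cover** $\mathcal H$ if, for every cost matrix $c$, some function $g$ of their outputs satisfies
$$C(c,g)\le(1+\varepsilon)\sum_{p\ne q}c_{pq}\,(e_{pq}(h)+\tau)\qquad\text{for all }h\in\mathcal H.\tag{14}$$
By the separation argument of Corollary 3.5, this holds exactly when every $h\in\mathcal H$ is matched by a mixture $g$ of such functions with $e_{pq}(g)\le(1+\varepsilon)(e_{pq}(h)+\tau)$ for all $p\ne q$.

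**Theorem 4.2.** *(1) For any distributions, every family is covered by at most*
$$33\,m^2\varepsilon^{-2}\big(2\log_2(4m/\tau)\big)^{m-1}$$
*of its members.*

*(2) For every $m$ there is $a_m>0$ such that, for all sufficiently small $\tau$, some distributions and some finite family of linear machines require at least $a_m\Lambda^{m-1}$ members, even for $\varepsilon=1$.*

The proof is given in Appendix 2. Combining classifiers thus lowers the exponent of the grid bound from $m(m-1)-1$ to exactly $m-1$. In particular, Theorem 3.3 cannot be strengthened to (14) with a bound polynomial in $m$ and $\Lambda$.

## 5 Computation

### 5.1 Using an arbitrary training procedure

The proof of Theorem 3.3 requires the approximate minimizations (11) and a joint search over $c$ and $h$. We do not claim that these can be done in polynomial time. Both can be avoided when the preferences are drawn at random, as in the experiments of [15].

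**Proposition 5.1.** *Let each $P_p$ be uniform on a finite training set, and let $0<\delta<1$. Let $c\mapsto h_c$ be any measurable training procedure, such as a cost-sensitive SVM, and let $\mu$ be any distribution of cost matrices from which we can sample. With $O(m^4\Lambda^3/(\varepsilon^2\delta))$ runs of the procedure, and polynomially many further operations and classifier evaluations, we can construct scores $v$ such that*
$$C(c,g_{v,c})\le C(c,h_c)+\varepsilon S(c,h_c)\tag{15}$$
*with probability at least $1-\delta$ over the construction and an independent $c\sim\mu$.*

*Proof.* Start with empty lists and the scores of Lemma 3.1. Each round has the following steps.

- Step 1: Draw $c\sim\mu$ and train $h=h_c$. If (15) holds, end the round.
- Step 2: If (7) holds, apply the correction and end the round.
- Step 3: Choose a pair $p<q$ violating (7). Add $(h,e_p(h)+\tau,e_q(h)+\tau)$ to $\mathcal L_{pq}$, and restart the scores from Lemma 3.1.

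Consider Step 3, with new triple $(h,\alpha,\beta)$. As in Theorem 3.3, the failure of (7) forces $w_p/w_q\in[\tau^2,\tau^{-2}]$. For $j=\lfloor\log_2(w_p/w_q)\rfloor$, the old list satisfies
$$R_{pq}(2^j,1)\ge\frac{R_{pq}(w_p,w_q)}{2w_q}>\frac{4S(c,h)}{w_q}\ge4(2^j\alpha+\beta).$$
So Step 3 divides $R_{pq}(2^j,1)$ by more than $4$. This number always lies in $[\tau2^{j/2},2^{j/2}]$, and there are at most $3m^2\Lambda$ choices of $(p,q,j)$. Hence there are at most $3m^2\Lambda^2$ restarts.

Lemmas 3.1 and 3.2 bound the number of corrections between restarts. Thus (15) fails in at most $M=O(m^4\Lambda^3/\varepsilon^2)$ rounds, whatever costs are drawn. We finish with an on-line to batch conversion, see [14]. Run $n=\lceil M/\delta\rceil$ rounds, and return the scores held at the start of a uniformly chosen round. Their failure probability on an independent $c$ is the expected fraction of failed rounds, which is at most $\delta$. □

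### 5.2 Learning from samples

We use the following theorem of Li, Long and Srinivasan [13], under the usual measurability conditions. For a family of sets of VC dimension $d$ and $\zeta,\nu,\delta\in(0,1/2]$, a sample of size $O\big((d\log(1/\nu)+\log(1/\delta))/(\zeta^2\nu)\big)$ satisfies, with probability at least $1-\delta$,
$$|\hat P(A)-P(A)|\le\zeta\,(P(A)+\nu)\qquad\text{for all sets $A$ in the family.}$$

**Proposition 5.2.** *Suppose that, for each $q$, the sets $\{h=q\}$ with $h\in\mathcal H$ have VC dimension at most $d$. With probability at least $1-\delta$, scores as in Theorem 3.3 for unknown distributions can be constructed from $\tilde O\big(m^3(d+m^2)/(\varepsilon^4\tau)\big)$ independent objects per class. Here $\tilde O$ hides logarithms of $m$, $1/\varepsilon$, $1/\tau$ and $1/\delta$, and no bound on the running time is asserted.*

*Proof.* We use a fresh sample for the first phase and for each round of the second. For fixed $v$, each set $\{g_{v,c}=q\}$ is given by $m-1$ halfspaces in the space of scores. These sets have VC dimension $O(m^2\log m)$, see [2].

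Take $\zeta=\varepsilon/50$ and $\nu=\tau/m$, and divide $\delta$ among the pairs of classes and the $O(m^2\Lambda/\varepsilon^2)$ samples. With probability at least $1-\delta$, in every round, every $f$ that belongs to $\mathcal H$ or is a current rule (1) satisfies
$$\sum_{q\ne p}|\hat e_{pq}(f)-e_{pq}(f)|\le\zeta\,(e_p(f)+\tau),\qquad p\in G.$$

In the first phase, take empirical minimizers, with $\alpha=(\hat e_p+\tau)/(1-\zeta)$ and $\beta=(\hat e_q+\tau)/(1-\zeta)$. These triples are admissible and satisfy (11).

In the second phase, $|\Gamma|\le3/2$ gives $|\hat\Gamma-\Gamma|\le3\zeta/(1-\zeta)<\varepsilon/8$. If some pair $(c,h)$ has $\hat\Gamma>3\varepsilon/8$, Lemma 3.2 applies with $\sigma=\hat S(c,h)/(1-\zeta)$. Otherwise $\Gamma\le\varepsilon/2$ for all pairs, and $v$ is complete. The number of corrections is bounded as in Theorem 3.3. Adding the sample sizes gives the result. □

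## 6 Conclusion

The aim of training once and adjusting offsets afterwards can be achieved for the class errors themselves, within a factor $1+\varepsilon$ and down to a level $\tau$. One linear machine is not enough. A combination of $O(m^2\varepsilon^{-2}\log(e/\tau))$ classifiers is enough, for every family and all distributions. For fixed $\varepsilon$ and small $\tau\le m^{-2}$ this order is optimal in the worst case, while relative precision in every pairwise error raises the power of the logarithm to $m-1$.

We have not determined the dependence on $\varepsilon$, which lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$. It also remains open whether fewer classifiers suffice when $\mathcal H$ is the family of all linear machines.

## Appendix 1

### Proof of Lemma 3.1

The proof adapts de Finetti's argument that incoherent forecasts are dominated by coherent ones, see [17]. We define a budget $B_p(x)$ from the two-class decisions, and then find scores whose losses are at most twice the budgets.

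Fix $p<q$ and $s>0$. If $R_{pq}(s,1)<\sqrt s$, let $k_{pq,s}$ be the classifier of the first triple attaining the minimum in (4). Otherwise, let it be the constant $p$ if $s\ge1$, and the constant $q$ if $s<1$. In every case,
$$s\,e_p(k_{pq,s})+e_q(k_{pq,s})\le R_{pq}(s,1).\tag{16}$$
Outside $[\tau^2,\tau^{-2}]$ we have $R_{pq}(s,1)=\sqrt s$, and the left-hand side of (16) equals $\min\{s,1\}$. Put $k_{qp,s}=k_{pq,1/s}$, and define
$$B_p(x)=\sum_{q\ne p}\int_0^\infty\frac{\mathbf 1\{k_{pq,s}(x)\ne p\}}{R_{pq}(s,1)}\,ds .$$
The integrand vanishes for $s>\tau^{-2}$. Therefore $B_p(x)\le(m-1)(2\tau+\tau^{-3})\le3m\tau^{-3}$.

Write $d\nu_{pq}(s)=ds/(sR_{pq}(s,1))$. By homogeneity, the substitution $s\mapsto1/s$ transforms $ds/R_{qp}(s,1)$ into $d\nu_{pq}(s)$. Hence
$$\sum_pE_pB_p=\sum_{p<q}\int_0^\infty\big[s\,e_p(k_{pq,s})+e_q(k_{pq,s})\big]\,d\nu_{pq}(s)\le\binom m2\Big(4\ln\frac1\tau+4\tau\Big)\le2m^2\Lambda.\tag{17}$$
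Here we used (16) on $[\tau^2,\tau^{-2}]$, and each of the two tails contributes $2\tau$.

Now fix $x$. For any positive vector $v$, the same substitution gives
$$\sum_pv_pL_p(v)=\sum_{p<q}\int_0^\infty\min\{sv_p,v_q\}\,d\nu_{pq}(s),$$
$$\sum_pv_pB_p=\sum_{p<q}\int_0^\infty\big[sv_p\mathbf 1\{k_{pq,s}(x)\ne p\}+v_q\mathbf 1\{k_{pq,s}(x)\ne q\}\big]\,d\nu_{pq}(s).$$
At least one of the two indicators equals $1$. Consequently,
$$\sum_pv_p\,(L_p(v)-B_p)\le0.\tag{18}$$

Consider the problem of minimizing $\max_p(L_p(v)-B_p)$ over positive vectors. It is invariant under scaling, so we may impose $\min_pv_p=1$. Then $\max_pL_p(v)\ge2\sqrt{\max_qv_q}$, and a minimizer $v^*$ exists by compactness.

All the differences $L_p(v^*)-B_p$ are equal. Indeed, if one were below the maximum, a small decrease of that coordinate would keep it below the maximum and would strictly decrease all the others. By (18), the common value is nonpositive. Thus $L_p(v^*)\le B_p$ for all $p$, and $\max_qv_q^*\le(3m\tau^{-3})^2$.

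We compute $v^0(x)$ without finding $v^*$. Start from $v=(1,\dots,1)$. While some $p$ has $L_p(v)>2B_p$, double $v_p$ for the first such $p$.

This procedure preserves $v\le v^*$. To see it, suppose that $v\le v^*$ and $v_p>v_p^*/2$. Then $v_q/v_p\le2v_q^*/v_p^*$ for all $q$. Concavity gives $\varphi_{pq}(2t)\le2\varphi_{pq}(t)$, so $L_p(v)\le2B_p$, and $v_p$ is not doubled.

The procedure therefore stops after at most $2m\log_2(3m\tau^{-3})$ doublings, with $L_p(v^0(x))\le2B_p(x)$ for all $p$. By (17), $\Phi(v^0)\le4m^2\Lambda$. Finally, $R_{pq}(s,1)$ is the minimum of $\sqrt s$ and the listed affine functions. So all the integrals have closed forms on polynomially many intervals, which gives the bound on the operations. □

## Appendix 2

### Proof of Theorem 4.2

**Part (1).** Define the measures $P'_p=P_p+\frac\tau m\sum_rP_r$, and let $C'(c,h)=\sum_{p\ne q}c_{pq}P'_p(h=q)$. Then
$$C(c,h)\le C'(c,h)\le\sum_{p\ne q}c_{pq}(e_{pq}(h)+\tau).$$
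So it is enough to obtain $C'(c,g)\le(1+\varepsilon)C'(c,h)$.

For a set $A$, write $f(A)=(P'_p(A))_{p\in G}$. Either $f(A)=0$, or its entries are positive with ratios at most $Q=2m/\tau$. We ignore sets of the first kind. Let $\mathcal W$ consist of the vectors $\lambda$ with $\lambda_1=1$ whose other entries are powers of two in $[1/Q,2Q]$. Then $|\mathcal W|\le(2\log_2(4m/\tau))^{m-1}$. Define
$$\psi_\lambda(f)=\Big(\sum_p\frac1{\lambda_pf_p}\Big)^{-1},\qquad
\theta_\lambda=\inf_{h\in\mathcal H}\sum_q\min_p\lambda_pP'_p(h=q)\ \ge\ \tau\min_p\lambda_p>0 .$$
The outputs of the selected classifiers partition $X$ into cells $A$. We use the potential
$$\Psi=\sum_{\lambda\in\mathcal W}\sum_A\psi_\lambda(f(A))/\theta_\lambda .$$

Suppose that a new classifier $h$ splits a cell with vector $f$ into parts with vectors $f^q$, according to its output $q$. Put $t^q_p=f^q_p/f_p$ and $\pi_p=\psi_\lambda(f)/(\lambda_pf_p)$, so that $\sum_p\pi_p=1$. Let $M_q$ and $H_q$ be the arithmetic and harmonic means of $(t^q_p)_p$ with weights $\pi$. Then $\sum_qM_q=1$, and
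$$\psi_\lambda(f)-\sum_q\psi_\lambda(f^q)=\psi_\lambda(f)\sum_q(M_q-H_q)\ge0.\tag{19}$$
Thus refining a cell never increases its contribution, for any $\lambda$.

For each $\lambda\in\mathcal W$, select a classifier within a factor $2$ of the infimum $\theta_\lambda$. Since $\psi_\lambda(f)\le\min_p\lambda_pf_p$, the resulting partition has $\Psi\le2|\mathcal W|$.

Given $c$, let $\rho_A=\min_q\sum_pc_{pq}f_p(A)$. The best function of the selected outputs has $C'$-cost $V=\sum_A\rho_A$. Suppose that $V>(1+\varepsilon)U$, where $U=C'(c,h)$ for some $h\in\mathcal H$. We show that selecting $h$ decreases $\Psi$ by at least $\varepsilon^2/(16m^2)$.

Fix a cell $A$ with vector $f$, and choose $\lambda\in\mathcal W$ with $f_1\le\lambda_pf_p\le2f_1$ for all $p$. Then $\psi_\lambda(f)\ge f_1/m$ and $\pi_p\ge1/(2m)$. Moreover,
$$U=\sum_q\sum_pc_{pq}f_p\,\frac{\lambda_pP'_p(h=q)}{\lambda_pf_p}\ge\frac{\rho_A\theta_\lambda}{2f_1}.$$
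Since some $\rho_A$ is positive, $U>0$. For every cell we get
$$\psi_\lambda(f)/\theta_\lambda\ge\rho_A/(2mU).\tag{20}$$

Let $\ell_q=\min_pt^q_p$ and $\delta_A=1-\sum_q\ell_q$. We have
$$\frac{M_q}{H_q}-1=\sum_p\pi_p\frac{(t^q_p-M_q)^2}{M_qt^q_p}\ge\frac{(M_q-\ell_q)^2}{2mM_q^2}.$$
The last quantity is at most $1$, so $M_q-H_q\ge(M_q-\ell_q)^2/(4mM_q)$. By the Cauchy–Schwarz inequality,
$$\sum_q(M_q-H_q)\ge\delta_A^2/(4m).\tag{21}$$

The $C'$-cost of $h$ on $A$ is at least $\sum_q\ell_q\sum_pc_{pq}f_p\ge(1-\delta_A)\rho_A$. Hence $\sum_A\rho_A\delta_A\ge V-U$. By (19)–(21) and Cauchy–Schwarz again, $\Psi$ decreases by at least
$$\frac{\sum_A\rho_A\delta_A^2}{8m^2U}\ge\frac{(V-U)^2}{8m^2UV}\ge\frac{\varepsilon^2}{8m^2(1+\varepsilon)}\ge\frac{\varepsilon^2}{16m^2}.$$
After at most $32m^2\varepsilon^{-2}|\mathcal W|$ further selections, no such pair $(c,h)$ remains. This proves part (1).

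**Part (2).** Choose $b>1$, depending only on $m$, so large that $\sum_{i\ge1}(mi+1)^mb^{-i}\le1/8$. Let $T$ be the largest positive integer with
$$\tau\,m\,b^{2T}(2T+1)^m\le1/8 .$$
For fixed $m$ and small $\tau$, it exists and has order $\Lambda$. Let $Z$ be the set of $z\in\mathbb Z^m$ with $\sum_pz_p=0$ and $\max_p|z_p|\le T$. Then $|Z|\ge(T/m)^{m-1}$. Put $\gamma=b^{-T}(2T+1)^{-m}$.

For each $z\in Z$, take a group of $m$ points. Its $p$-th point belongs to class $p$ and has $P_p$-mass $\gamma b^{z_p}$. These masses add up to at most $1$ in each class. The remaining mass of each class lies at one additional point.

The classifier $h_z$ is correct on group $z$ and on the additional points. On any other group $z'$ it predicts the constant $p+1$ (modulo $m$), where $p$ minimizes $z'_p-z_p$. Let $\mathcal H=\{h_z:z\in Z\}$. If the points are distinct unit vectors, all these classifiers are linear machines.

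Fix $z$. Let $c_{p,p+1}=b^{-z_p}/\gamma$ for every $p$, and let all other costs be zero. The cost of $h_z$ on a group $z'\ne z$ is $b^{-i}$, where $i=-\min_p(z'_p-z_p)\ge1$. For a given $i$, the entries of $z'-z$ lie in $[-i,(m-1)i]$, so there are at most $(mi+1)^m$ such groups. Hence $C(c,h_z)\le1/8$. Also $\tau\sum c_{pq}\le\tau mb^T/\gamma\le1/8$. The right-hand side of (14) for $h_z$ is therefore at most $1/2$.

If $h_z$ is not selected, every function of the selected outputs is constant on group $z$. Any constant prediction on that group costs exactly $1$, which violates (14). So every $h_z$ must be selected. □

## References

[1] F.R. Bach, D. Heckerman, and E. Horvitz. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research*, 7:1713–1741, 2006.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

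[3] E. Carrizosa and B. Martín-Barragán. Two-group classification via a biobjective margin maximization model. *European Journal of Operational Research*, 173(3):746–761, 2006.

[4] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[5] R.M. Everson and J.E. Fieldsend. Multi-class ROC analysis from a multi-objective optimisation perspective. *Pattern Recognition Letters*, 27(8):918–927, 2006.

[6] I. Gibbs and R.J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv preprint, 2025.

[7] P. Gopalan, L. Hu, M.P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *Innovations in Theoretical Computer Science*, 2023.

[8] P. Gopalan, A.T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *Innovations in Theoretical Computer Science*, 2022.

[9] T. Hastie and R. Tibshirani. Classification by pairwise coupling. *The Annals of Statistics*, 26(2):451–471, 1998.

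[10] Ú. Hébert-Johnson, M.P. Kim, O. Reingold, and G.N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*, 2018.

[11] C.W. Hsu and C.J. Lin. A comparison of methods for multiclass support vector machines. *IEEE Transactions on Neural Networks*, 13(2):415–425, 2002.

[12] L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv preprint, 2026.

[13] Y. Li, P.M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[14] N. Littlestone. From on-line to batch learning. In *Workshop on Computational Learning Theory*, 1989.

[15] B. Martín-Barragán, F.J. Prieto, and L. Liu. A projection method for multiobjective multiclass SVM. Working Paper 14-11, Statistics and Econometrics Series, Universidad Carlos III de Madrid, 2014.

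[16] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Symposium on Foundations of Computer Science*, pages 86–92, 2000.

[17] J.B. Predd, R. Seiringer, E.H. Lieb, D.N. Osherson, H.V. Poor, and S.R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 55(10):4786–4792, 2009.

[18] M.J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4):1856–1879, 1989.

[19] K. Tatsumi, K. Hayashida, H. Higashi, and T. Tanino. Multi-objective multiclass support vector machine for pattern recognition. In *SICE Annual Conference*, pages 1095–1098, 2007.

[20] Y. Tian and Y. Feng. Neyman-Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.

[21] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Conference on Computational Complexity*, 2009.

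[22] S. Zhao, M.P. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. In *Advances in Neural Information Processing Systems*, 2021.
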